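# The number of zero patterns needed for blind separation of overcomplete sparse mixtures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study when a noiseless mixture $X=AS$, with $m\ge3$ sensors and $n\ge m$ sources, determines $A$ up to permutation and scaling. We assume that any $m$ columns of $A$ are independent and that at most $m-1$ sources are active in each sample. A theorem of Georgiev, Theis and Cichocki asserts that $m$ zero patterns per source are enough. We show that this fails even with unlimited samples, and we replace it.

For $n\ge 2m-2$ there is one list of $O(mn\log^2 n)$ patterns, drawn from the $\binom n{m-1}$ possible ones, whose hyperplanes determine every such $A$. For each $A$, one generic sample per entry of the list determines both factors. Conversely, for fixed $m$, a family of patterns that works for every such $A$ has $\Omega(n\log n/\log\log n)$ members. If only the number of patterns per source is prescribed, the number needed is exactly $\lfloor n/2\rfloor+1$ for $m=3$, and has order $n^{m-2}$ for fixed $m\ge4$.

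## 1. INTRODUCTION

Many methods of signal analysis explain a data matrix $X$ as a product

$$X=AS,\qquad A\in\mathbb R^{m\times n},\quad S\in\mathbb R^{n\times N}. \tag{1}$$

The factors can be interpreted only if the data determine them. In *Sparse Component Analysis* (SCA) one asks that $S$ have many zeros and looks for conditions on $X$ that make (1) unique. In *Blind Source Separation* (BSS) one looks for conditions on the sources $S$ that work for every mixing matrix in a given class. We consider matrices in which any $m$ columns are independent, with up to $m-1$ active sources per sample. Samples with a common zero pattern then lie in a common hyperplane. The question is how many of these hyperplanes must be observed.

Georgiev, Theis and Cichocki [1, Theorems 1 and 4] state that $m$ hyperplanes per source suffice, with $m$ samples in each. Their journal version [2] uses all $\binom n{m-1}$ hyperplanes. Cohen and Gillis [6] showed that $m$ specially placed samples per hyperplane can be too few. They corrected the sample count for $n=m$ and left the overcomplete case open.

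The results of [3] and [4] use all patterns and, when $n>m$, allow at most $m/2$ active sources. Garfinkle and Hillar [5] need only $n$ patterns, but the columns in the union of any two patterns must be independent. With $m-1$ active sources this fails as soon as two patterns differ by more than one exchange. Local uniqueness for generic data with known patterns is studied in [7]. To our knowledge, in the setting of [1], no earlier valid condition covering all mixing matrices avoids using all the patterns.

For $n\ge m\ge3$ and this class of matrices we prove the following.

1) If $n\ge2m-2$, one list of $O(mn\log^2n)$ patterns identifies every $A$ (Theorem 1). Nothing is assumed about a competing $m\times n$ matrix or about which of its columns produce which hyperplane. For each $A$, one generic sample per entry determines $A$ and $S$ (Theorem 4).

2) For fixed $m$, identifying every $A$ takes $\Omega(n\log n/\log\log n)$ patterns, however they are chosen and however many samples they carry (Theorem 2). So 1) is then optimal within a factor $O(\log n\log\log n)$.

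3) For arbitrary patterns, the number $m$ in [1] must be replaced by $\lfloor n/2\rfloor+1$ when $m=3$. For fixed $m\ge4$ and large $n$ we find the right number within a factor of $e$ (Theorem 3).

The upper bound counts the ways in which polynomials can vanish, as was done for the slope number of graphs in [8], [9]. It uses one random layer per scale, as in depth-two superconcentrators [10]. The lower bounds use cosets on a rational curve, a classical device for the orchard problem (see [13]).

## 2. BLIND SOURCE SEPARATION

Throughout, $n\ge m\ge3$, $k=m-1$ and $[n]=\{1,\dots,n\}$. The assumptions are those of [1]:

A1) any $m$ of the columns $a_1,\dots,a_n$ of $A$ are linearly independent;

A2) every column of $S$ has at most $k$ nonzero entries.

A *pattern* is a $k$-element set $I\subset[n]$. A column of $S$ has pattern $I$ if it vanishes outside $I$. For any $I\subset[n]$ put $H_I=\operatorname{span}\{a_j:j\in I\}$. Under A1), a pattern gives a hyperplane $H_I$, and no hyperplane contains more than $k$ columns of $A$.

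Two matrices are *equivalent* if they differ by permutation and nonzero scaling of columns. A matrix $B$ *covers* a pattern $I$ if $H_I$ is spanned by columns of $B$. A family $\mathcal E$ of patterns is *identifying* if, for every $A$ satisfying A1), every $B\in\mathbb R^{m\times n}$ that covers all members of $\mathcal E$ is equivalent to $A$.

This property is necessary for BSS. Indeed, if $B$ covers $\mathcal E$, then every $S$ with patterns in $\mathcal E$ gives $AS=BS'$ for some $S'$ satisfying A2). Section 3 shows that, with enough samples, it is also sufficient.

### 2.1. Matrix identification

Let $A$ satisfy A1) and let $B\in\mathbb R^{m\times n}$. Let $U$ be the set of indices $j$ for which no column of $B$ is a nonzero multiple of $a_j$, and put $t=|U|$. We say that $B$ *misses* $t$ columns. The two matrices are equivalent exactly when $t=0$.

Call a vector *foreign* if it is not a multiple of any $a_j$. Then $B$ has at most $t$ foreign columns. List them as $v_1,\dots,v_t$, adding arbitrary foreign vectors if there are fewer. The only columns of $A$ in $H_I$ are those indexed by $I$. Hence $B$ fails to cover $I$ in each of two situations:

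- $I$ is *deficient*: $\#\{i:v_i\in H_I\}<|U\cap I|$;
- for some $u\in U\cap I$, the pair $(u,I)$ is *exposed*: no $v_i$ lies in $H_I\setminus H_{I\setminus\{u\}}$.

**Theorem 1 (Identifiability conditions: few patterns).** *Let $\kappa=n/(n-m+1)$. There is a list of patterns $I_1,\dots,I_N$, possibly with repetitions, such that*

$$N=O\big(mn\log n\,(\kappa^2+\log(n/m))\big)$$

*with an absolute constant, and the following holds. For every $A$ satisfying A1) and every $B\in\mathbb R^{m\times n}$ that misses $t\ge1$ columns of $A$, more than $t(m-1)$ entries of the list are not covered by $B$.*

*In particular, these patterns form an identifying family. If $n\ge2m-2$, then $N=O(mn\log^2n)$.*

We show that the following procedure gives such a list with probability at least $1-1/n$. All draws are uniform and independent. We put $\ell=\lceil\ln n\rceil$ and $c=5000$, a constant that is not optimized.

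**Algorithm for choosing the patterns**

1) Draw $c\lceil\kappa^2\rceil mn\ell$ patterns from $[n]$.

2) If $20k\le n$, cover $[n]$ by $\lceil n/(10k)\rceil$ blocks of exactly $10k$ indices. Draw $cm^2\ell$ patterns inside each block.

3) For each $\tau=2k,4k,8k,\dots$ with $10\tau\le n$ and each $u\in[n]$, draw $cm\ell$ patterns $\{u\}\cup T$, where $T$ is a $(k-1)$-subset of $[10\tau]\setminus\{u\}$.

The list has at most $cmn\ell(\lceil\kappa^2\rceil+1+\log_2(n/m))$ entries. Step 3 is the essential one. It tests any $t$ missing columns against only $O(t)$ other columns, so that only $O(tm)$ parameters are available to defeat the test.

**Lemma 1.** *Let $A$ satisfy A1) and let $v$ be foreign. Let $Z,R\subset[n]$ be disjoint, with $|Z|\le1$ and $r:=k-|Z|<|R|$. Let $T$ be a uniformly random $r$-subset of $R$. If $v\in H_{Z\cup T}$, let $w(T)$ be the number of indices in $T$ with nonzero coefficient in the expansion of $v$. Otherwise let $w(T)=0$. Then*

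$$\mathbb E\,w\le\frac{r}{|R|-r}\,\Pr(v\notin H_{Z\cup T}).$$

**Proof.** Call $T$ good if $v\in H_{Z\cup T}$. We count the pairs $(T,T')$ with $T$ good, $T'$ not good and $|T\cap T'|=r-1$.

Let $T$ be good, let $x\in T$ have nonzero coefficient, and let $y\in R\setminus T$. The columns indexed by $Z\cup T\cup\{y\}$ form a basis, so replacing $x$ by $y$ gives a set that is not good. Thus $T$ belongs to at least $w(T)(|R|-r)$ pairs.

Let $T'$ be not good and let $y\in T'$. The vector $v$ and the $k-1$ columns indexed by $Z\cup T'\setminus\{y\}$ span a hyperplane. It contains at most one further column of $A$, so at most one replacement of $y$ gives a good set. Thus $T'$ belongs to at most $r$ pairs. Comparing the two counts proves the lemma. ∎

Take $Z=\emptyset$ and $R=[n]$. Every expansion of a foreign vector has at least two terms, so $f=\Pr(v\in H_I)$ satisfies $2f\le k(1-f)/(n-k)$. For a uniformly random pattern this gives

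$$\Pr(v\in H_I)\le\frac{k}{2n-k}. \tag{2}$$

**Lemma 2.** *Let $A$, $U$ and $v_1,\dots,v_t$ be as above, with $t\ge1$.*

*(a) If $20\max(t,k)>n$, a uniformly random pattern is deficient with probability at least $1/(84\kappa^2)$.*

*(b) Let $\tau\ge\max(t,k)$. For each $u\in U$ let $R_u\subset[n]$ have $10\tau$ elements, and let $T_u$ be a uniformly random $(k-1)$-subset of $R_u\setminus\{u\}$. Then*

$$\sum_{u\in U}\Pr\big((u,\{u\}\cup T_u)\text{ is exposed}\big)\ge t/2 .$$

**Proof.** (a) Put $Y=|U\cap I|$, $G=Y-\#\{i:v_i\in H_I\}$ and $\mu=\mathbb EY=tk/n>1/20$. By (2),

$$\mathbb EG\ge\mu\,\frac{n-k}{2n-k}\ge\frac{\mu}{2\kappa}.$$

Also $G\le Y\mathbf 1_{G>0}$, and $\mathbb EY^2=\mu+t(t-1)\frac{k(k-1)}{n(n-1)}\le\mu+\mu^2$. The Cauchy–Schwarz inequality gives

$$\Pr(G>0)\ge\frac{(\mathbb EG)^2}{\mathbb EY^2}\ge\frac1{4\kappa^2(1+1/\mu)}\ge\frac1{84\kappa^2}.$$

(b) If the pair is not exposed, some $v_i$ has an expansion in columns of $A$ whose support $C$ satisfies $u\in C\subset\{u\}\cup T_u$. Call the expansion long if $|C|>m/2$, and short otherwise.

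A long expansion uses at least $k/2$ indices of $T_u$. For given $u$ and $i$, Lemma 1 with $Z=\{u\}$ and Markov's inequality bound the probability of a long expansion by

$$\frac2k\cdot\frac{k-1}{10\tau-k}\le\frac2{9\tau}.$$

The sum over $u$ and $i$ is at most $2t/9$.

By A1), each $v_i$ has at most one short expansion, since two of them would give a dependence among at most $m$ columns. If its support is $C$, only indices $u\in C$ contribute. For these,

$$\Pr(C\setminus\{u\}\subset T_u)\le\Big(\frac{k-1}{10\tau-1}\Big)^{|C|-1}\le10^{1-|C|}.$$

Since $|C|\ge2$, the sum over $u$ is at most $|C|10^{1-|C|}\le1/5$. The total over both kinds of expansion is at most $2t/9+t/5<t/2$. ∎

We need these estimates to hold on the chosen list for all matrices at once. We use a theorem of Rónyai, Babai and Ganapathy [11]. Given polynomials in $d$ variables whose degrees sum to at most $D$, record at each point which of them vanish. Then at most $\binom{D+d}{d}\le(D+1)^d$ different records occur. The next lemma combines this with the symmetrization argument of [12].

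**Lemma 3.** *Let $\xi_1,\dots,\xi_M$ be independent random elements of a finite set $\Omega$. Attach to each $\omega\in\Omega$ at most $q$ real polynomials of degree at most $m$ in $d$ variables. Let $F_z\subset\Omega$, for $z\in\mathcal Z\subset\mathbb R^d$, be sets such that membership of $\omega$ in $F_z$ depends only on $\omega$ and on which of its polynomials vanish at $z$. Assume that $\sum_i\Pr(\xi_i\in F_z)\ge\lambda\ge8$ for all $z\in\mathcal Z$.*

*Then, except with probability at most $2(2Mqm+1)^d e^{-\lambda/36}$, every $F_z$ contains $\xi_i$ for more than $\lambda/4$ indices $i$.*

**Proof.** Let $Y_z=\#\{i:\xi_i\in F_z\}$, and define $Y'_z$ in the same way from an independent copy $(\xi'_i)$. The variance of $Y'_z$ is at most its mean, so Chebyshev's inequality gives $\Pr(Y'_z\ge\lambda/2)\ge1/2$. The failure probability is therefore at most twice the probability that

$$Y_z\le\lambda/4\quad\text{and}\quad Y'_z\ge\lambda/2\quad\text{for some }z\in\mathcal Z. \tag{3}$$

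Exchanging each $\xi_i$ with $\xi'_i$ by an independent fair coin preserves the distribution. Condition on the $2M$ values before the exchanges. By [11], the sets $F_z$ have at most $(2Mqm+1)^d$ traces on these values.

For one trace, $h=Y_z+Y'_z$ is fixed, and $Y'_z-Y_z$ is a sum of at most $h$ independent fair signs. The inequalities in (3) force $h\ge\lambda/2$ and $Y'_z-Y_z\ge h/3$. By Hoeffding's inequality this has probability at most $e^{-h/18}\le e^{-\lambda/36}$. Sum over the traces. ∎

**Proof of Theorem 1.** Let $A_I$ be the submatrix of $A$ with columns indexed by $I$. For a pattern $I$, the relation $v_i\in H_I$ means $\det(A_I,v_i)=0$. Given this, for any fixed $y\notin I$, the relation $v_i\notin H_{I\setminus\{u\}}$ means $\det(A_{I\setminus\{u\}},a_y,v_i)\ne0$. So deficiency and exposure are decided by at most $q=2n$ polynomials of degree $m$. In cases 2 and 3 below we take $y$ among the columns included in $z$.

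Fix $t\in[n]$. In each case we also fix a combinatorial choice, and let $\mathcal Z$ consist of the parameters $z$ of all pairs $(A,B)$ with this $t$ and this choice. The number $d$ is an upper bound for the number of coordinates of $z$.

*Case 1: $20\max(t,k)>n$.* Fix $U$. Let the $\xi_i$ be the patterns of step 1, let $z=(A,v_1,\dots,v_t)$, and let $F_z$ be the set of deficient patterns. Take $d=2mn$. By Lemma 2(a), the expected number of $\xi_i$ in $F_z$ is at least $cmn\ell/84$.

*Case 2: $t\le k\le n/20$.* Assign to each index $u$, once and for all, a block $R_u$ containing it. By Lemma 2(b) with $\tau=k$, some $u\in U$ has exposure probability at least $1/2$. This $u$ is the choice that we fix. Let the $\xi_i$ be the patterns drawn in $R_u$, let $z$ consist of the columns indexed by $R_u$ and the $v_i$, and let $F_z$ be the set of patterns $I\subset R_u$ with $u\in I$ and $(u,I)$ exposed. Take $d=11m^2$. A pattern drawn in $R_u$ contains $u$ with probability $1/10$, and its other indices are then uniform. The expected number of $\xi_i$ in $F_z$ is therefore at least $cm^2\ell/20$.

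*Case 3: $k<t\le n/20$.* Step 3 has a scale with $t\le\tau<2t$. Fix $U$. Let the $\xi_i$ be the pairs $(u,\{u\}\cup T)$ drawn at this scale with $u\in U$. Let $z$ consist of the columns indexed by $[10\tau]\cup U$ and the $v_i$, and let $F_z$ be the set of exposed pairs. Take $d=22tm$. By Lemma 2(b), the expected number of $\xi_i$ in $F_z$ is at least $ctm\ell/2$.

In all cases Lemma 3 applies with $\lambda=cd\ell/220$ and $M\le cn^5$. There are at most $n^d$ combinatorial choices, and $d\ge\max(tk,3)$. For the given $t$ the failure probability is thus at most

$$2\big(5c\,n^{8-c/220}\big)^d\le2n^{-d}\le n^{-2},$$

because $c=5000$ and $n\ge3$. Summing over $t$, we succeed with probability at least $1-1/n$. On success, each pair $(A,B)$ with $t\ge1$ has more than $\lambda/4\ge d\ge tk$ uncovered entries. ∎

We next show that the logarithms cannot all be removed.

**Theorem 2 (Linearly many patterns do not suffice).** *Let $\mathcal E$ be any family of patterns and put $h=2+\lfloor2k^2|\mathcal E|/n\rfloor$. If $n\ge(4h)^{7kh}$, there are inequivalent $A,B\in\mathbb R^{m\times n}$, both satisfying A1), such that $B$ covers every member of $\mathcal E$.*

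*Consequently, for fixed $m\ge3$ and all sufficiently large $n$, every identifying family satisfies*

$$|\mathcal E|\ge\frac{n\ln n}{14\,m^3\ln\ln n}.$$

The first lemma reduces the construction of $A$ and $B$ to a labelling problem. The group law on the curve is classical (see [13]), and we include its short proof.

**Lemma 4.** *Let $\emptyset\ne U\subset[n]$. Give the indices labels $x_j\in\mathbb Q/\mathbb Z$, distinct on $U$ and distinct on $[n]\setminus U$. Call a pattern $I$ admissible if $I\cap U=\emptyset$, or if*

$$|I\cap U|=1\quad\text{and}\quad\sum_{j\in I}x_j\in\{x_u:u\in U\}.$$

*Then there are inequivalent $A,B$, both satisfying A1), such that $B$ covers all admissible patterns.*

**Proof.** The real homogeneous polynomials of degree $m$ in $\cos\pi\theta$ and $\sin\pi\theta$ form a space of dimension $m+1$. Those vanishing at $\theta_1,\dots,\theta_m$, distinct modulo 1, are the multiples of $\prod_j\sin\pi(\theta-\theta_j)$. The coefficient of $e^{\mathrm i\pi m\theta}$ in this product is $(2\mathrm i)^{-m}e^{-\mathrm i\pi\sum_j\theta_j}$.

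The polynomials for which $(2\mathrm i)^m$ times the coefficient of $e^{\mathrm i\pi m\theta}$ is real form a subspace of dimension $m$. Let $\gamma(\theta)\in\mathbb R^m$ be the vector of values of a basis of this subspace. Up to sign it depends only on $\theta$ modulo 1. For distinct $\theta_j\in\mathbb R/\mathbb Z$ we obtain

$$\gamma(\theta_1),\dots,\gamma(\theta_m)\text{ are dependent}\iff\theta_1+\dots+\theta_m=0. \tag{4}$$

Any $k$ vectors with distinct parameters are independent, since we can add a further parameter that makes the sum nonzero.

Choose $\alpha,\beta\in\mathbb R$ with $1,\alpha,\beta$ linearly independent over $\mathbb Q$. For $j\notin U$ and $u\in U$ put

$$a_j=b_j=\gamma(x_j+\alpha),\qquad a_u=\gamma(x_u+\beta),\qquad b_u=\gamma(-x_u-\beta-(k-1)\alpha).$$

All these parameters are distinct. So no $b_u$ is a multiple of a column of $A$, and the matrices are inequivalent.

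Take $m$ indices, $s$ of them in $U$. Modulo $\mathbb Q$, their parameters sum to $(m-s)\alpha+s\beta$ in $A$, and to $(m-sk)\alpha-s\beta$ in $B$. Neither sum vanishes, so both matrices satisfy A1) by (4).

Patterns disjoint from $U$ are clearly covered. Suppose $I\cap U=\{u\}$ and $\sum_{j\in I}x_j=x_{u'}$ with $u'\in U$. The parameters of the $a_j$, $j\in I$, and of $b_{u'}$ sum to zero. Hence $b_{u'}\in H_I$. The $k$ independent columns $b_{u'}$ and $b_j$, $j\in I\setminus\{u\}$, then span $H_I$. ∎

The second lemma gives a set containing progressions with many more differences than it has points. Such sets are familiar from the arithmetic Kakeya problem [14]. We need in addition that every point starts its share of the progressions.

**Lemma 5.** *Let $h,k\ge2$ and let $p\ge(4h)^{6k}$ be prime. There are a nonempty set $Y\subset\mathbb Z_p$ and pairwise disjoint $h$-element sets $D_x\subset\mathbb Z_p\setminus\{0\}$, $x\in Y$, such that $x+jy\in Y$ whenever $y\in D_x$ and $0\le j\le k-1$.*

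**Proof.** Put each residue in $Y$ independently with probability $\delta=1/(4h)$. For $x\in\mathbb Z_p$ and $y\ne0$ define

$$f(x)=\#\{y'\ne0:x+jy'\in Y\text{ for }1\le j<k\},$$
$$g(y)=\#\{x':x'+jy\in Y\text{ for }0\le j<k\}.$$

Their means are $(p-1)\delta^{k-1}$ and $p\delta^k$. Changing the membership of one residue changes each count by at most $k$. By the bounded differences inequality [16], a deviation by $\Delta$ in a given direction has probability at most $\exp(-2\Delta^2/(pk^2))$.

Take $\Delta=p\delta^k$. Since $\delta^{2k}\ge p^{-1/3}$ and $k^2\le p^{1/6}$, this probability is at most $e^{-2\sqrt p}<1/(2p)$. So some $Y$ satisfies, for all $x$ and all $y\ne0$,

$$f(x)\ge(p-1)\delta^{k-1}-p\delta^k\ge2hp\delta^k,\qquad g(y)\le2p\delta^k.$$

In particular $Y\ne\emptyset$. Join $x\in Y$ to $y\ne0$ when the whole progression lies in $Y$. In this bipartite graph every degree in $Y$ is at least $h$ times every degree on the other side. So each $Y'\subset Y$ has at least $h|Y'|$ neighbours. Hall's theorem, applied to $h$ copies of each $x$, gives the sets $D_x$. ∎

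**Proof of Theorem 2.** Choose a prime $p$ between $(4h)^{6k}$ and $2(4h)^{6k}$. Take $Y$ and the $D_x$ from Lemma 5, and put $t=h|Y|$.

Let $N_u$ be the union of $\{u\}$ and all members of $\mathcal E$ containing $u$. At least $n/2$ indices lie in at most $2k|\mathcal E|/n$ members, and for these $|N_u|<h$. Pad each of these sets to size $h$ with dummy elements of its own. The padded sets are distinct.

The Erdős–Rado lemma [15] says that more than $h!(r-1)^h$ distinct sets of size $h$ include $r$ sets whose pairwise intersections all equal one set $W$. For $r=t+h\le3h(4h)^{6k}$ we have

$$h!(r-1)^h<\big(3h^2(4h)^{6k}\big)^h\le\tfrac12(4h)^{7kh}\le n/2.$$

So there are $t+h$ indices $u$ whose sets $N_u$ meet pairwise in one set $W$, and $|W|<h$. Discard the indices that belong to $W$, and let $U$ consist of $t$ of the rest.

No member of $\mathcal E$ contains two indices of $U$, since both would then lie in $W$. The sets $W$ and $P_u=N_u\setminus(W\cup\{u\})$, $u\in U$, are pairwise disjoint and disjoint from $U$. Each has fewer than $h$ elements.

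Since $p>h$ is prime, $\mathbb Z_p\times\mathbb Z_h$ is cyclic, and we identify it with a subgroup of $\mathbb Q/\mathbb Z$. Assign labels as follows.

- Label $U$ bijectively by $Y\times\mathbb Z_h$. To the $h$ indices $u$ whose label has first coordinate $x$, assign the $h$ different elements $y_u\in D_x$.
- Label $W$ injectively in $\{0\}\times\mathbb Z_h$, and each $P_u$ injectively in $\{y_u\}\times\mathbb Z_h$.
- Give all other indices distinct unused labels in $\mathbb Q/\mathbb Z$.

The $y_u$ are distinct and nonzero, so the labels outside $U$ are distinct. Let $I\in\mathcal E$ contain $u\in U$, whose label has first coordinate $x$. The label sum of $I$ has first coordinate $x+jy_u$, where $j=|I\cap P_u|\le k-1$. This lies in $Y$, so $I$ is admissible. Lemma 4 now gives $A$ and $B$.

An identifying family must therefore have $7kh\ln(4h)>\ln n$. For fixed $m$ this gives $h\ge(1-o(1))\ln n/(7k\ln\ln n)$. The stated bound follows from $|\mathcal E|\ge n(h-2)/(2k^2)$ and $k<m$. ∎

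Theorem 1 chooses its patterns. The condition in [1] prescribes only how many patterns contain each source. Let $g(m,n)$ be the least integer such that every family in which each index lies in at least $g(m,n)$ distinct patterns is identifying.

**Theorem 3 (Identifiability conditions: arbitrary patterns).**

*(a) For all $n\ge m\ge3$,* $\;g(m,n)\le\big\lfloor\frac{n}{2n-m+1}\binom{n-1}{m-2}\big\rfloor+1$.

*(b) For all $n\ge3$,* $\;g(3,n)=\lfloor n/2\rfloor+1$.

*(c) For fixed $m\ge4$ and $n\to\infty$,*

$$\frac{(m-3)^{m-3}}{(m-2)^{m-2}}-o(1)\le\frac{g(m,n)}{\binom{n-1}{m-2}}\le\frac1{m-1}+o(1).$$

*The lower bounds remain valid if the competing matrix is also required to satisfy A1).*

The constant on the left of (c) exceeds $1/(e(m-2))$, so the two constants differ by a factor less than $e$.

**Proof.** *Upper bounds.* Suppose that $B$ covers $\mathcal E$ and misses $t\ge1$ columns. No member of $\mathcal E$ is deficient, so

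$$\sum_{u\in U}\#\{I\in\mathcal E:u\in I\}\le\sum_{i=1}^t\#\{I\in\mathcal E:v_i\in H_I\}.$$

It is thus enough to bound the number of patterns $I$ with $v\in H_I$, for a foreign $v$. By (2) this number is at most $\frac{k}{2n-k}\binom nk=\frac n{2n-k}\binom{n-1}{k-1}$. This proves (a) and the upper bound in (b).

For (c), apply Lemma 1 with $Z=\emptyset$ and $R=[n]$. It gives $\Pr(w=k)\le1/(n-k)$. Now let $2\le j\le k-1$. By A1), the supports of two different $j$-term expansions of $v$ have a union of more than $m$ indices. So they cannot share $j-2$ indices, and there are at most $\binom n{j-2}$ such supports. Each lies in a random pattern with probability at most $(k/n)^j$. Hence $\Pr(v\in H_I)\le1/n+O(n^{-2})$. Multiply by $\binom nk=\frac nk\binom{n-1}{k-1}$.

*Lower bounds.* We use the family of all admissible patterns of Lemma 4. Indices not mentioned below receive distinct unused labels.

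For $m=3$ let $t=\lfloor n/2\rfloor$. Label each of two disjoint $t$-sets $U$ and $R$ by the subgroup of $\mathbb Q/\mathbb Z$ of order $t$. All pairs with one index in $U$ and one in $R$ are admissible, and so are all pairs outside $U$. Each index lies in at least $t$ admissible pairs, so $g(3,n)>t$.

For $m\ge4$ let $t=\lfloor n/(m-2)\rfloor$. Label a $t$-set $U$ by the subgroup of order $t$, and a disjoint set $R$ of size $(m-3)t$ by the subgroup of order $(m-3)t$. Exactly a fraction $1/(m-3)$ of the ordered $(m-2)$-tuples from $R$ have their label sum in the smaller subgroup. Tuples with a repeated index form a fraction $o(1)$. So each $u\in U$ lies in at least

$$\Big(\frac1{m-3}-o(1)\Big)\binom{(m-3)t}{m-2}$$

admissible patterns. Every other index lies in $\binom{n-t-1}{m-2}$ patterns disjoint from $U$. Dividing both counts by $\binom{n-1}{m-2}$ gives the bound. ∎

### 2.2. Identification of sources

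Theorem 1 provides more uncovered hyperplanes than a competitor has free parameters. Because of this surplus, the individual hyperplanes need not be visible in the data.

**Theorem 4 (Recovery of both factors).** *Let $I_1,\dots,I_N$ be a list as in Theorem 1, and let $A$ be any matrix satisfying A1). Let the $i$-th column of $S$ have pattern $I_i$. For almost all values of the $kN$ free entries of $S$, every representation $AS=BS'$, with $B\in\mathbb R^{m\times n}$ and $S'$ satisfying A2), agrees with $(A,S)$ up to permutation and scaling. The exceptional null set may depend on $A$.*

**Proof.** Let $K$ be the field generated over $\mathbb Q$ by the entries of $A$. It is countable, so for almost all $S$ the free entries are algebraically independent over $K$. Fix such an $S$, with columns $s_i$.

Suppose that $B$ misses $t\ge1$ columns. Rescale its columns so that each is zero, a column of $A$, or a foreign vector with one coordinate equal to 1. The entries of $B$ then generate a field $K'\supset K$ of transcendence degree at most $tk$ over $K$.

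Let $I_i$ be uncovered. The sample $As_i$ lies in the span of at most $k$ columns of $B$. This span does not contain $H_{I_i}$, for it would then equal $H_{I_i}$. So a linear form with coefficients in $K'$ vanishes at $As_i$ but not on $H_{I_i}$. This is a nontrivial linear relation over $K'$ among the free entries of $s_i$.

More than $tk$ different columns of $S$ carry such a relation. The entries of $B$ and $S$ together therefore have transcendence degree at most $tk+kN-(tk+1)<kN$ over $K$, a contradiction.

So we may assume $B=A$. The last step is the observation of [1, Theorem 3]. If the $i$-th column of $S'$ had a pattern $J\ne I_i$, then $As_i\in H_J$ would give a nontrivial linear relation over $K$ among the free entries of $s_i$. Hence it has pattern $I_i$, and A1) shows that it equals $s_i$. ∎

For $n\ge2m-2$ this uses $O(mn\log^2n)$ samples. For comparison, the normalized factors have $(n+N)(m-1)$ parameters and $X$ has $mN$ entries, so the parameter count already asks for $N\ge n(m-1)$.

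**Corollary (Other levels of sparseness).** *Let $2\le s<m$ and $n\ge2s$. There is a list of $O(sn\log^2n)$ supports of size $s$ with the following property. For each $A\in\mathbb R^{m\times n}$ in which any $s+1$ columns are independent, and almost every $S$ with these supports, $AS$ has only one representation (1) with at most $s$ nonzero entries per column, up to permutation and scaling.*

**Proof.** Take the list of Theorem 1 for $s+1$ sensors, and take $S$ with free entries algebraically independent over $K$. Given $AS=BS'$, choose a rational $(s+1)\times m$ matrix $\Pi$ such that $\Pi A$ satisfies A1) and every independent pair of columns of $[A\ B]$ stays independent. This excludes only finitely many proper algebraic sets. The entries of $\Pi A$ lie in $K$, so the preceding proof applies to $(\Pi A)S=(\Pi B)S'$. Thus $\Pi B$ is equivalent to $\Pi A$, and hence $B$ is equivalent to $A$. After normalizing to $B=A$, the same proof gives $S'=S$. ∎

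## 3. SPARSE COMPONENT ANALYSIS

We now give conditions on the data that involve no genericity.

**Theorem 5 (SCA conditions).** *Let $X\in\mathbb R^{m\times N}$. Suppose that there are one-dimensional subspaces $L_1,\dots,L_n$ such that, with $H_I=\sum_{j\in I}L_j$:*

*(i) any $m$ of the $L_j$ span $\mathbb R^m$;*

*(ii) each column of $X$ lies in $H_I$ for exactly one pattern $I$;*

*(iii) for every $I$ in some identifying family, $H_I$ contains more than $(m-2)\binom n{m-1}$ columns of $X$, any $m-1$ of which are independent.*

*Then $X$ has a representation (1) satisfying A1) and A2), and every representation (1) satisfying A2) agrees with it up to permutation and scaling. In (iii) one may take the family of Theorem 1, or any family in which each index lies in at least $g(m,n)$ patterns.*

**Proof.** Let $a_j$ span $L_j$. Conditions (i) and (ii) give a representation. For uniqueness we use the pigeonhole argument of [4], [5].

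Let $X=BS'$ with $S'$ satisfying A2), and assign a pattern to each column of $S'$. For $I$ in the family, some $k$ of the columns described in (iii) receive the same pattern $J$. These columns span $H_I$ and lie in the span of the $k$ columns of $B$ indexed by $J$. So $B$ covers $I$. As the family is identifying, $B$ is equivalent to $A$. By (ii), each column of $X$ then determines its pattern, and by (i) it determines its coefficients. ∎

For the uniqueness of $A$, condition (ii) was not used. Hence a single source matrix $S$, with this many columns in general position on each pattern of an identifying family, identifies every $A$ satisfying A1) at once.

## 4. EXAMPLES

### 4.1. Complete case

Let $n=m$. There are $m$ patterns, and their hyperplanes are the kernels of the rows of $A^{-1}$. If one pattern is absent, the corresponding row can be perturbed without changing the other hyperplanes. So only the full family can be identifying, and it is identifying by Theorem 3(a). Theorem 5 then asks for $m(m-2)+1$ samples per hyperplane, which is the condition of Cohen and Gillis [6].

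### 4.2. Overcomplete case

Let $m=3$ and $n=6$, and consider the following realization of the Pappus configuration:

$$A=\begin{pmatrix}1&0&0&1&2&3\\0&1&0&2&3&1\\0&0&1&3&1&2\end{pmatrix},\qquad
B=\begin{pmatrix}1&0&0&2&3&6\\0&1&0&3&6&2\\0&0&1&6&2&3\end{pmatrix}.$$

Both matrices satisfy A1), because all minors of their right halves are nonzero. Up to sign, the $2\times2$ minors are $1,5,7$ for $A$ and $3,14,30$ for $B$. The determinants are $-18$ and $-143$.

Delete any one row from both right halves. The resulting columns agree up to order and scaling. For instance, deleting the third row leaves $(1,2),(2,3),(3,1)$ and $(2,3),(3,6),(6,2)$. Hence $B$ covers all nine patterns $\{i,j\}$ with $i\le3<j$, although it is not equivalent to $A$.

Every source lies in $m=3$ of these patterns. Generic samples on the nine planes, at least three on each, therefore satisfy the hypotheses of [1, Theorems 1 and 4] and still have two representations. Unlike the ambiguities in [6], this one is not removed by adding samples on the same planes. By Theorem 3(b), four patterns per source would have formed an identifying family.

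## 5. CONCLUSION

For fixed $m\ge3$ and $m-1$ active sources, the least number of zero patterns that identifies every mixing matrix satisfying A1) lies between constant multiples of $n\log n/\log\log n$ and $n\log^2n$. For all $n\ge2m-2$, a single list of $O(mn\log^2n)$ patterns suffices, and for each mixing matrix one generic sample per entry determines both factors. If the patterns are arbitrary and $m$ is fixed, the guarantee requires a positive fraction of all patterns containing each source.

These results concern exact data. The list is produced at random, and we give no efficient algorithm for computing the factors from unlabelled samples. The exact logarithmic factor remains open.
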